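# Trap-Free Four-Body Energy Landscapes for Generic Sets of Molecules

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy-based model of molecules should have the stable structures as its only local minima, and its Boltzmann distribution should be easy to sample. A physical potential should also ignore rigid motions, treat like atoms as interchangeable, and be a sum of few-atom terms. We prove that these requirements are compatible. Fix a chemical formula with $N$ atoms in which some element occurs at least four times, and take $M$ generic structures with this formula and positive weights. We construct a smooth four-body potential whose local minima are exactly these structures and whose Boltzmann distribution reproduces the weights to accuracy $\delta$. Modulo symmetry, its Langevin diffusion relaxes in time polynomial in $N$, $M$ and $1/\delta$, where $\delta$ also quantifies genericity. Body order four is optimal whenever one of the structures is chiral. With five-body terms the derivatives are polynomially bounded as well, and the unadjusted Langevin algorithm samples in polynomially many steps without annealing. The potentials depend on the dataset and have no distance cutoff. The result concerns their existence, not their training.

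## 1 Introduction

A molecular energy $E$ determines which structures are stable, through its local minima, and how often they occur, through the Boltzmann distribution $\mu\propto e^{-E}$. Griesbacher, Bogensperger, Habring and Pock [1] build a generative model on this observation. Their model, EBMol, learns one time-independent, atom-additive energy that is meant to have the stable molecules as its minima.

Making the data local minima, however, says nothing about the rest of the landscape. In [1], deterministic descent yields a molecule stability of 0.5% on GEOM-Drugs. The authors attribute this to shallow traps, and their best results use parallel tempering. One might suspect that such traps are forced by the form of a physical potential. A term designed for one group of atoms also acts on every other group of the same elements, in every configuration, so a reward for a correct fragment tends to stabilize many incorrect structures. For realistic interactions, the number of local minima is expected to grow exponentially with the number of atoms [2].

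In this work we show that symmetry and bounded body order do not force a rugged landscape. The main idea is to make an incomplete match with the data repulsive and superharmonic. Sums of superharmonic functions remain superharmonic, so incomplete matches cannot combine into a trap, however many of them overlap.

For a fixed formula in which some element occurs at least four times, our contributions are the following.

- Every generic finite set of structures is exactly the set of local minima of a smooth four-body potential. Every other critical point has a direction of negative curvature. Three-body potentials cannot achieve this if one of the structures is chiral.
- The same potential gives the structures prescribed Boltzmann weights, to any accuracy. Modulo symmetry, its Poincaré constant is polynomial in the number of atoms, the number of structures, and the inverse of the accuracy and genericity margin.
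- With five-body terms, unannealed Langevin sampling takes polynomially many steps. Non-generic data, including symmetric molecules, are covered after an arbitrarily small displacement.

## 2 Related work

**Time-unconditional generative models.** Energy Matching [4], Equilibrium Matching [5] and EBMol [1] generate from a single static field. Beckmann transport models [6] give exact autonomous transport to regular low-dimensional targets. Zhou, Zhang and Wright [7] prove fidelity and coverage for ascent on a noise-unconditioned density, under conditions on its landscape. Much earlier, Bachmann et al. [8] used a Coulomb potential on the full state space to build an associative memory without spurious minima. None of these guarantees imposes a body order. Our use of superharmonicity follows [8] and Earnshaw's theorem.

**Inverse design of interactions.** Inverse statistical mechanics designs potentials with a given ground state [9], and multifarious assembly stores several targets using many particle species [10]. The closest rigorous result we know is due to Cohn and Kumar [3], who characterize the configurations that are the unique ground state of some pair potential. They also ask how large the basin of attraction can be made, and report knowing no rigorous bound. We address this question at body order four by controlling all local minima and the mixing time. In formation control, almost global convergence to a target shape is known for triangulated formations [11] and with auxiliary coordinates [12], but the agents there are labelled.

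**Body order and landscape analysis.** Body-ordered expansions are a standard model of interatomic potentials [13]. Their ability to distinguish structures is studied in [14, 15], and frames attached to triples of atoms are used in [16]. Our construction also borrows the strict saddle property [18] and the idea of a freely diffusing clock from Brownian computation [17]. The mixing proof adapts standard low-temperature localization arguments [19, 20].

## 3 Method

### 3.1 Problem formulation

Fix the elements of $N$ atoms. We assume that one of them, the *main element*, occurs $n\ge4$ times. All atoms may be identical. A configuration is a point $x\in(\mathbb R^3)^N$, and $r_{ij}=|x_i-x_j|$. Let $\mathcal G$ be the group generated by proper rigid motions and permutations of like atoms, and put $d(x,y)=\min_{A\in\mathcal G}|x-Ay|$.

A *$k$-body potential* is a function
$$E(x)=\sum_{S\subset\{1,\dots,N\},\ |S|\le k}E_S(x_S).$$
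Each $E_S$ is smooth, is invariant under proper rigid motions and permutations of like atoms, and depends on $S$ only through the elements in it. Sharing each term equally among its atoms gives an atom-additive decomposition as in [1]. The Boltzmann distribution $\mu\propto e^{-E}$ is taken on centered configurations. A minimum is *nondegenerate* if the Hessian is positive definite normal to its orbit.

The data are configurations $x^1,\dots,x^M$ with weights $\pi_m$ summing to one. For an ordered triple $F=(i,j,l)$ of distinct atoms, its *side vector* is $q_F=(r_{ij},r_{il},r_{jl})$. We abbreviate $q=q_{(1,2,3)}$.

**Assumption 1.** For some $\delta\in(0,1/2]$:

1. Every $x^m$ has diameter at most $1/\delta$, its like atoms are at least $\delta$ apart, and $\pi_m\ge\delta$.
2. In every $x^m$, three main-element atoms can be labelled $1,2,3$ so that $q_1<q_2<q_3\le q_1+q_2-\delta$. Their side vector is at distance at least $\delta$ from that of every other ordered main-element triple in any of the $M$ structures.

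Almost every dataset with positive weights satisfies this for all small $\delta$. Throughout, $P=NM/\delta$, and $C$ denotes absolute constants.

### 3.2 Constructing the landscape

**A funnel and a loop.** We first build a four-body potential $V$ with a single minimum $b$, up to symmetry. We then choose a loop $\Gamma(s)$ of configurations through $b$ and all the data. Along the loop, the first $k-1$ atoms can be recognized from their shape, which also determines $s$.

**Ridges and a valley.** For every ordered tuple $F$ of $k-1$ main-element atoms we add a term $w_Fg_F$. The factor $w_F$ is a narrow bump that detects whether $F$ has one of the shapes on the loop. If it does, $F$ defines a frame and a parameter $s$. The factor $g_F$ checks, one atom at a time, whether the remaining atoms sit where $\Gamma(s)$ places them. It is negative when they all do and positive when some atom is far from its place. An incomplete match is therefore a thin ridge, which we make superharmonic, and a complete match is a valley.

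**Wells.** The valley has a flat floor and passes through $b$, which ceases to be an isolated minimum. We lower the temperature and add a shallow well on the floor at each data point. The widths of the wells set the Boltzmann weights.

### 3.3 Analysis

Complete proofs are in Appendix A.

**Theorem 1 (Trap-free landscapes).** *Under Assumption 1, for each $k\in\{4,5\}$ there is a $k$-body potential $E\ge0$ with the following properties.*

1. *The local minima of $E$ are exactly the orbits of $x^1,\dots,x^M$. They are nondegenerate and have energy zero. At every other critical point, the Hessian has a negative eigenvalue.*
2. *The disjoint sets $\{x:d(x,x^m)\le\delta/4\}$ have $\mu$-measure at least $(1-\delta)\pi_m$.*
3. *Every smooth $\mathcal G$-invariant $f\in L^2(\mu)$ satisfies $\operatorname{Var}_\mu f\le P^C\int|\nabla f|^2\,d\mu$.*
4. *If $k=5$, then $\|\nabla^jE(x)\|\le P^C(1+|x|)^4$ for $0\le j\le3$.*

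Genericity is needed only to place the minima exactly at the data.

**Corollary 1 (Arbitrary data).** *Let $x^1,\dots,x^M$ be any configurations of diameter at most $1/\delta$, with weights at least $\delta$. After moving each by at most $\delta$, Assumption 1 holds with $P^{-C}$ in place of $\delta$. Theorem 1 therefore applies to the displaced data, with bounds polynomial in $P$.*

The body order cannot be lowered.

**Proposition 1 (Lower orders fail).** *Under Assumption 1, if some $x^m$ is chiral, no three-body potential has exactly the data as its local minima. For four identical atoms with some $x^m$ nonplanar, no pair potential does so even when mirror images are identified.*

### 3.4 Sampling with the Langevin algorithm

Consider the iteration
$$x^{(j+1)}=x^{(j)}-h\nabla E(x^{(j)})+\sqrt{2h}\,\xi^{(j)}$$
on centered configurations, with standard Gaussian $\xi^{(j)}$ and with $x^{(0)}$ uniform on the unit ball.

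**Corollary 2 (Sampling).** *Under Assumption 1, let $E$ be the five-body potential constructed for Theorem 1. There are $h\ge P^{-C}$ and $j\le P^C$ such that the law of $x^{(j)}$ is within $\delta$ of $\mu$ in total variation.*

## 4 Conclusion and limitations

**Contributions.** For generic data with one formula, in which some element occurs at least four times, the landscape sought in [1] exists among four-body potentials. It has the prescribed minima and no others, approximately the prescribed weights, and a polynomial relaxation time modulo symmetry.

**Limitations.** The potential stores a finite dataset. We prove nothing about generalization or about what a training objective finds. The interactions have no cutoff and are not meant to resemble chemical forces, and the exponents are large. For $k=4$ our potential can be exponentially stiff, so its mixing guarantee is for continuous time only.

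**Outlook.** It remains open whether three-body terms suffice once mirror images are identified, and whether four-body terms can have polynomial stiffness. A further question is whether a training objective can produce superharmonic ridges.

## References

[1] C. Griesbacher, L. Bogensperger, A. Habring, T. Pock. Generating physically consistent molecules with energy-based models. arXiv:2605.18381, 2026.

[2] F. H. Stillinger. Exponential multiplicity of inherent structures. *Phys. Rev. E* 59, 1999.

[3] H. Cohn, A. Kumar. Algorithmic design of self-assembling structures. *PNAS* 106, 2009.

[4] M. Balcerak et al. Energy Matching: unifying flow matching and energy-based models for generative modeling. 2025.

[5] R. Wang, Y. Du. Equilibrium Matching: generative modeling with implicit energy-based models. 2025.

[6] C.-K. Lee et al. Beckmann transport models: from autonomous flows to one-step maps. arXiv:2608.01692, 2026.

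[7] X. Zhou, J. Zhang, S. J. Wright. An optimization framework for denoising generation. arXiv:2611.22202, 2026.

[8] C. M. Bachmann, L. N. Cooper, A. Dembo, O. Zeitouni. A relaxation model for memory with high storage density. *PNAS* 84, 1987.

[9] M. Rechtsman, F. H. Stillinger, S. Torquato. Optimized interactions for targeted self-assembly: application to a honeycomb lattice. *Phys. Rev. Lett.* 95, 2005.

[10] A. Murugan, Z. Zeravcic, M. P. Brenner, S. Leibler. Multifarious assembly mixtures. *PNAS* 112, 2015.

[11] X. Chen, M.-A. Belabbas, T. Başar. Global stabilization of triangulated formations. arXiv:1412.6958.

[12] M.-C. Park, Z. Sun, B. D. O. Anderson, H.-S. Ahn. Distance-based control of $\mathcal K_n$ formations in general space with almost global convergence. *IEEE Trans. Autom. Control* 63, 2018.

[13] R. Drautz. Atomic cluster expansion for accurate and transferable interatomic potentials. *Phys. Rev. B* 99, 2019.

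[14] S. N. Pozdnyakov et al. Incompleteness of atomic structure representations. *Phys. Rev. Lett.* 125, 2020.

[15] M. Domina, M. Ceriotti. Using large language models to probe the limits of atom-centered structural descriptors. arXiv:2607.26984, 2026.

[16] J. Nigam, S. N. Pozdnyakov, K. K. Huguenin-Dumittan, M. Ceriotti. Completeness of atomic structure representations. *APL Mach. Learn.* 2, 2024.

[17] C. H. Bennett. The thermodynamics of computation: a review. *Int. J. Theor. Phys.* 21, 1982.

[18] R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points. *COLT*, 2015.

[19] G. Menz, A. Schlichting. Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape. *Ann. Probab.* 42, 2014.

[20] B. Simon. Semiclassical analysis of low lying eigenvalues I. *Ann. Inst. H. Poincaré A* 38, 1983.

[21] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

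[22] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159, 1993.

[23] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[24] S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1999.

## A Proofs

### A.1 Notation and general position

The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide factors $P^C$. Thus "$\gtrsim1$" means at least $P^{-C}$. Parameters are chosen in the stated order, each as a sufficiently large or small power of $P$ unless specified otherwise. Hidden constants may depend on parameters already fixed, but not on the one being chosen or on later ones.

We write $|v|_\zeta=(|v|^2+\zeta^2)^{1/2}$. We fix a smooth nonincreasing cutoff $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. In matrix inequalities, scalars stand for multiples of the identity.

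Call $x$ *$\gamma$-stable* for $f$ if $|\nabla f(x)|\le\gamma$ and $\nabla^2f(x)\succeq-\gamma$. We repeatedly use the following observation.

> **(S)** If $x$ is $\gamma$-stable for $f_0+f_1$, with $|\nabla f_1(x)|\le\eta$ and $\nabla^2f_1(x)\preceq\eta$, then $x$ is $(\gamma+\eta)$-stable for $f_0$.

A change of coordinates with derivatives $O(1)$ multiplies $\gamma$ by $O(1)$.

**Lemma 1 (Polynomial margins).** *Let $(\mathcal P_t)_{t\ge2}$ be a semialgebraic family of nonempty compact sets. Let $m(p,v)\ge0$ be semialgebraic and continuous on each $\mathcal P_t\times[-1,1]^j$, and suppose that each $m(p,\cdot)$ vanishes only on a null set. Then, for a constant $C$ depending only on these data,*
$$\operatorname{vol}\{v:m(p,v)<t^{-C}\}\le C/t\qquad(p\in\mathcal P_t).$$

*Proof.* Take the maximum of $m(p,\cdot)$ over a subcube of side $1/t$, and minimize over subcubes and over $p\in\mathcal P_t$. The result is positive by compactness and is semialgebraic in $t$. Hence it is at least $t^{-C}$ for large $t$ [21].

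The set in question then contains no such subcube, so it lies within $\sqrt j/t$ of its relative boundary. That boundary is contained in the zero set of a nonzero polynomial of bounded degree. Inside a fixed ball, the $r$-neighborhood of such a zero set has volume at most $Cr$ [22]. Bounded $t$ are covered by enlarging $C$. ∎

We apply the lemma to $P^C$ conditions of finitely many types, each involving boundedly many coordinates. The set $\mathcal P_t$ consists of inputs bounded by $t$ whose hypotheses hold with margin $1/t$. With $t$ a large power of $P$, a union bound gives one choice of $v$ for which all the quantities $m$ are $\gtrsim1$.

### A.2 A funnel with one minimum

Let $X$ be the centered $N\times3$ coordinate matrix, and put
$$T=|X|^2,\qquad Q=2T^2-2T-\operatorname{tr}\big((X^\top X)^2\big).$$
Since $X^\top X=\frac1{2N}\sum_{i,j}(x_i-x_j)(x_i-x_j)^\top$, the function $Q$ is a four-body potential. It satisfies
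$$\nabla Q=4X\big(2T-1-X^\top X\big),\qquad\langle\nabla Q,X\rangle\ge4T(T-1).\tag{1}$$

**Lemma 2.** *There are a four-body potential $V\ge2$ and a centered configuration $b$ such that:*

- *(a) $|V-Q|\lesssim1+|x|$, and the first three derivatives of $V-Q$ are $O(1)$.*
- *(b) The point $b$ is critical, with Hessian $\gtrsim1$ normal to its orbit. For $\gamma\le P^{-C}$, every $\gamma$-stable $x$ satisfies $d(x,b)\lesssim\gamma$.*
- *(c) The configuration $b$ has diameter at most $2$, and the one-point dataset $\{b\}$ satisfies Assumption 1 with margin $\gtrsim1$.*
- *(d) $|\nabla V|\ge1$ wherever $T\ge2$, and $|\nabla V(\lambda b)|\ge\lambda-1$ for $\lambda\ge1$.*

*Proof.* We choose small parameters $\zeta,\eta,\eta',\zeta'$ in this order.

**Step 1: a line.** With the singular vectors of $X$ fixed, $Q$ is the function $2|s|^4-2|s|^2-\sum s_i^4$ of the singular values $s\in\mathbb R^3$. At a critical point, $j$ entries equal $\pm(2j-1)^{-1/2}$ and the rest vanish. The Hessian is $-4$ if $j=0$, is positive definite if $j=1$, and has the eigenvalue $-8/(2j-1)$ if $j\ge2$. So for small $\gamma$, every $\gamma$-stable point of $Q$ has singular values $(1,0,0)+O(\gamma)$.

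**Step 2: an ordered chain.** Let $G=\sum|x_i-x_j|_\zeta$, summed over pairs of like atoms, and let $V_1=Q-\eta G$. Suppose that $x$ is $\gamma$-stable for $V_1$, with $\gamma\ll\eta$. Since $G$ is convex, (S) and Step 1 give $X=t\otimes e+v$. Here $t\otimes e$ is the leading singular component, $|e|=1$, $|t|=1+O(\eta)$ and $|v|=O(\eta)$. By (1),
$$\langle\nabla V_1,v\rangle\ge3|v|^2-\eta N|v|^2/\zeta\ge|v|^2.$$
Hence $|v|\le\gamma$, and $t$ is $O(\gamma)$-stable for $f(t)=|t|^4-2|t|^2-\eta G(t)$ on centered vectors in $\mathbb R^N$. With $\lambda=4(|t|^2-1)$,
$$\nabla f=\lambda t-\eta\nabla G,\qquad\nabla^2f=\lambda+8tt^\top-\eta\nabla^2G.$$

The first identity gives $|\lambda|\le N^C\eta$. The second then gives $\nabla^2G\preceq N^C$ on $t^\perp$. Direct computation gives $t^\top\nabla^2G\,t\le N^2\zeta$. Thus the trace of $\nabla^2G$ is at most $N^C$, and $\zeta^2/|t_i-t_j|_\zeta^3\le N^C$ for all like pairs. Consequently
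$$|\nabla G-\varrho|\le N^C\zeta^{2/3},\qquad\varrho_i=\sum_{j\text{ like }i}\operatorname{sign}(t_i-t_j).$$
Within each element, the entries of $\varrho$ form a centered progression of step $2$. Hence $\varrho$ is nonzero and is unique up to permutations of like atoms. Since $\langle t,\varrho\rangle\ge0$, the gradient equation forces $\lambda>0$, and $t$ is within $N^C\zeta^{2/3}$ of $\varrho/|\varrho|$.

On the ball of radius $1/(2|\varrho|)$ about $\varrho/|\varrho|$, both $\nabla G-\varrho$ and $\nabla^2G$ have norm at most $N^C\zeta^2$. For small $y\neq0$, let $\Phi(y)$ be the solution of $4(|t|^2-1)t=y$ with $|t|>1$. Its derivative has norm at most $C/|y|$. So $t\mapsto\Phi(\eta\nabla G(t))$ is a contraction of this ball, and our $t$ is within $O(\gamma/\eta)$ of its fixed point $t^*$. Moreover $\nabla^2f(t^*)\succeq\eta/4$.

Put $x^*=t^*\otimes e$. Near $x^*$ we have $V_1(x)\ge f(t)+|v|^2$, because adding $v$ raises $Q$ by at least $(4|t|^2-2)|v|^2$ and raises $G$ by at most $N|v|^2/\zeta$. Thus $V_1$ satisfies (b) with $x^*$ in place of $b$. By uniqueness of the fixed point, reversing the order within each element sends $t^*$ to $-t^*$.

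**Step 3: breaking the symmetry.** Number the main-element atoms $1,\dots,n$ along the chain. For an ordered quadruple $(i,j,l,m)$ of them, split $u=x_j+x_l-x_i-x_m$ into components $u_\parallel$ and $u_\perp$ relative to $x_m-x_i$. Let $\omega\ge0$ be a smooth function of the six distances. We take it equal to $\frac12$ near the distances of $(x_1^*,x_2^*,x_{n-1}^*,x_n^*)$ and supported in a small neighborhood of them. Define
$$V=\text{const}+V_1-\eta'\sum_{(i,j,l,m)}\omega\cdot\big(|u_\parallel|_{\zeta'}+|u_\perp|_{\zeta'}\big),$$
with the constant chosen so that $V\ge2$. This satisfies (a). The new term has gradient $O(\eta')$ and Hessian $\preceq O(\eta')$, uniformly in $\zeta'$. By (S), for $\gamma\le\eta'$ every $\gamma$-stable point of $V$ has $d(x,x^*)\lesssim\eta'$.

Work in the slice where $x_1=0$ and $x_n$ lies on the positive first axis. There $V_1$ is strongly convex near $x^*$. Only $(1,2,n-1,n)$ and its reversal contribute to the sum. Thus $u=(u^1,u^2,u^3)$ is linear, with $u_\parallel=u^1$ and $u_\perp=(u^2,u^3)$.

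From now on, constants may depend on $\eta'$ unless it is displayed. Stability bounds $\zeta'^2/|u_\parallel|_{\zeta'}^3$ and $\zeta'^2/|u_\perp|_{\zeta'}^3$ by $O(1)$. After a reversal and a rotation about the axis, we may assume $u^1,u^2>0$ and $u^3=0$. Then
$$\nabla V_1(x)=\eta'\nabla(u^1+u^2)+O(\zeta'^{2/3}+\gamma).$$
So $x$ is within $O(\zeta'^{2/3}+\gamma)$ of the unique nearby solution $b_0$ of $\nabla V_1=\eta'\nabla(u^1+u^2)$. With $\mathcal H=\nabla^2V_1(x^*)$,
$$b_0=x^*+\eta'\mathcal H^{-1}\nabla(u^1+u^2)+O(\eta'^2).$$

Reflection symmetry makes $\mathcal H$ block diagonal in the three Cartesian coordinates. Therefore $u^1(b_0),u^2(b_0)\gtrsim\eta'$ and $u^3(b_0)=0$. Near $b_0$, the further condition $u^3=0$ defines a slice for all rigid motions. On it, $V$ differs from the strongly convex function $\text{const}+V_1-\eta'(u^1+u^2)$ by $O(\zeta'^2)$ in $C^2$. Its unique critical point there, recentered, is $b$. This proves (b).

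**Step 4: the remaining claims.** The configuration $b$ is close to a chain with $T=1$ in which like atoms are equally spaced. Since $u^2\gtrsim\eta'$, one of the atoms $2$ and $n-1$ is $\gtrsim\eta'$ off the axis. Together with atoms $1$ and $n$, it forms a nondegenerate triangle whose side ratios are close to $1:(n-2):(n-1)$. The only other main-element triangle with nearly these sides is its reversal. The two are distinguished by
$$r_{12}-r_{n-1,n}=u^1+O(\eta'^2)\gtrsim\eta'.$$
Relabelling gives (c).

The first part of (d) follows from (1). For the second, $\lambda\mapsto Q(\lambda b)$ has second derivative at least $7$ on $[1,\infty)$. The other terms change this by less than $1$, and the first derivative of $V(\lambda b)$ vanishes at $\lambda=1$. ∎

### A.3 A loop through the data

Dilate the data by $10/\delta$, so that their like atoms are at least $10$ apart. Undoing the dilation at the end costs polynomial factors. Label $b$ and the data consistently by element. Atoms $1,2,3$ are as in Assumption 1, and atom $4$ is of the main element.

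**Lemma 3.** *There are a smooth loop $\Gamma(s)$, with period and derivatives of each fixed order $O(1)$, and a parameter arc $J$, such that:*

- *(a) The arc contains $s_0<s_1<\dots<s_M$, with $\Gamma(s_0)=b$ and $\Gamma(s_m)=x^m$ up to rigid motions. These parameters and the two ends of $J$ are mutually $\gtrsim1$ apart on the circle.*
- *(b) Along $\Gamma$, like atoms are $\gtrsim1$ apart, the triangle $(1,2,3)$ has area $\gtrsim1$, and $|q(\Gamma(s))-q(\Gamma(s'))|\gtrsim\operatorname{dist}(s,s')$.*
- *(c) $|q_F(\Gamma(s))-q(\Gamma(s'))|\gtrsim1$ for all $s,s'$ and all ordered main-element triples $F\ne(1,2,3)$.*
- *(d) $|\nabla V(x)|\gtrsim\min(1,d(x,b))$ on a neighborhood of $\Gamma(J)$ of radius $\gtrsim1$.*

*Proof.* Use coordinates $(q,y)$, where $y$ lists the positions of atoms $4,\dots,N$ in the frame of the triangle. The vector $q$ ranges over the convex cone $q_1<q_2<q_3<q_1+q_2$, and dilations act linearly. Take the closed polygon with vertices
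$$b-\lambda v_0,\quad b+v_0,\quad x^1-v_1,\quad x^1+v_1,\quad\dots,\quad x^M-v_M,\quad x^M+v_M.$$
Here $\lambda>0$ is small. The vector $v_0$ is uniform in a small cube about a positive multiple of $b$ with $q_3=10$. The other $v_m$ are independent and uniform in small cubes about $0$. Let $J$ run from $b-\lambda v_0/2$ to $x^M+v_M/2$.

The first edge stays near $b$ or near the ray in Lemma 2(d). The later edges of $J$ have $q_3\ge9$, and hence $T\ge3$. So Lemma 2(b,d) gives (d). Convexity of the cone gives the area bound.

Call the positions of $b,x^1,\dots,x^M$ on the polygon *pinned*. Every other point depends on some $v_m$ with a nonzero scalar coefficient. We check that the remaining conditions hold almost surely. By Sard's theorem, it suffices to find more equations that are submersive in $v$ than there are edge parameters.

*Collisions.* A collision of like atoms at an unpinned point is three equations in one parameter. At pinned points there are none.

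*Self-intersections.* Two distinct parameter values, not both pinned, have different coefficient vectors in $v$. Equality of their $q$ is therefore three equations in two parameters. The pinned values of $q$ are distinct. Almost surely, adjacent edges of the projected polygon are also nonparallel, and every coordinate of $q$ is nonconstant on every edge.

*Coincidences $q_F(s)=q(s')$.* The ordering of the sides excludes permutations of $(1,2,3)$. If $s$ is pinned and $s'$ is not, we have three equations in one parameter. If both are pinned, equality is excluded by Assumption 1, Lemma 2(c) and the dilation.

Now let $s$ be unpinned. Fix the $q$-components of $v$ and vary the $y$-components. At a solution, the triangle $F$ is nondegenerate. If $F$ has at least two atoms outside $\{1,2,3\}$, its three sides vary independently, against two parameters. If it has exactly one, the equation for the opposite side determines $s'$ from $s$ on each pair of edges. Two submersive equations in one parameter remain.

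Each of these conditions involves boundedly many atoms and edges and is semialgebraic. Lemma 1 therefore gives a polygon on which all of them hold with margin $\gtrsim1$. Mollify it with a symmetric kernel at a much smaller scale. This fixes the pinned points and preserves the margins. The lower Lipschitz bound survives at a corner because both edge directions have component $\gtrsim1$ along their bisector. ∎

### A.4 Ridges and the valley

Put $a=k-1$, and let
$$\Sigma=\{A(\Gamma_1(s),\dots,\Gamma_a(s)):A\in SE(3),\ s\text{ arbitrary}\}\subset\mathbb R^{3a}.$$
By Lemma 3(b), this parametrization has an inverse with Lipschitz constant $O(1)$. Hence $\Sigma$ is a submanifold of codimension $c=3a-7\in\{2,5\}$, with a tubular neighborhood of radius $\gtrsim1$. There the nearest-point map has derivatives $O(1)$, and the distance $\rho>0$ to $\Sigma$ satisfies
$$|\nabla\rho|=1,\qquad\nabla^2\rho\succeq-O(1),\qquad\Delta\rho\ge(c-1)/\rho-O(1).\tag{2}$$

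We choose, in order, a small $r_0$, a small $\beta$, a large $K$ and a small $\sigma$. The radius $r_0$ is much smaller than the tube radius and all margins in Lemma 3. It also satisfies $r_0\max_s|\nabla V(\Gamma(s))|\le1/20$.

**The profile.** Let $h(u)=u^{1-c}+u^{3/2-c}$ and
$$D(t)=\chi(2t/r_0)\big(\sigma+\sigma^{30}h(t+\varepsilon_1)\big).$$
Since $h$ is not integrable at zero, we can choose $\varepsilon_1$ so that $\int_0^\infty D=1$. Necessarily $\varepsilon_1<\sigma^4$, and $\varepsilon_1\ge\sigma^{10}/3$ if $c=5$. For $c=2$, the value $\varepsilon_1$ is exponentially small. This is the only difference between the two body orders.

Put $\varepsilon=\varepsilon_1^{20}$, $D_0=D(0)$ and $\varepsilon_*=\varepsilon/D_0$, and note that $\sigma^{-4}/2\le D_0\le\varepsilon_1^{-4}$. Define
$$w(\rho)=\int_{t(\rho)}^\infty D,\qquad t(\rho)=\sqrt{\rho^2+\varepsilon^2}-\varepsilon,\qquad p=-w'.$$
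Then $w$ is a smooth function of $\rho^2$, is supported in $\rho<r_0$, and satisfies $0\le w\le w(0)=1$.

**Lemma 4.** *With constants independent of $\sigma$:*

- *(a) If $\rho\ge\sigma^4$, then $p<2\sigma$, $w\lesssim\sigma$, and $\nabla^2[w(\rho)]\preceq O(\sigma)$.*
- *(b) If $\rho\le\sigma^4$, then $\Delta[w(\rho)]\le-\max(p,\sigma)/(8\sigma^2)$.*
- *(c) If $\rho\ge\sqrt\varepsilon$, then $w\lesssim\sigma(1+p)$. If also $p\ge2\sigma$, then $p/(10\sigma^4)\le w''\le8p/\rho$.*
- *(d) If $\rho\le\sqrt\varepsilon$, then $w\ge1-\sigma$ and $p\ge D_0\rho/(2\sqrt{\rho^2+\varepsilon^2})$. For $z\in\mathbb R^c$ with $|z|\le\varepsilon_*$, we have $p\le1$ and $\nabla_z^2w(|z|)\preceq-D_0/(4\varepsilon)$. At $z=0$ this Hessian equals $-D_0/\varepsilon$.*

*Proof.* We have $p=Dt'$ and $w''=-D't'^2-Dt''$, where $t'=\rho/(t+\varepsilon)$ and $t''=\varepsilon^2/(t+\varepsilon)^3$. Put $u=t+\varepsilon_1$, so that $u\ge t+\varepsilon\ge\rho$.

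(a) Here $\sigma^{30}h(u)$ and $\sigma^{30}h'(u)$ are $O(\sigma^{10})$. The claims follow from (2).

(b) Here $u\le2\sigma^4$ and the cutoff equals $1$. For $u\le1$,
$$-h'(u)\le(c-1)h(u)/u-h(u)/(4\sqrt u).$$
By (2),
$$\Delta[w(\rho)]\le-D'-D\Big(\frac{c-1}u-O(1)\Big)\le-D\Big(\frac1{4\sqrt u}-O(1)\Big),$$
and $D\ge\max(p,\sigma)$.

(c) Since $D$ is nonincreasing, $w\le\sigma^4D+O(\sigma)$. In this range $t'^2\ge0.99$ and $t''\le\sqrt\varepsilon$. If $p\ge2\sigma$, then $\rho<\sigma^4$ and $\sigma^{30}h(u)\ge D/2$. Hence $D/(4u)\le-D'\le4D/u$, which gives both bounds on $w''$.

(d) Use $D_0\sqrt\varepsilon\le\sigma$, together with $D_0/2\le D\le D_0$ and $|D'|\le4D_0/\varepsilon_1$ on $[0,\sqrt\varepsilon]$. The eigenvalues of $\nabla_z^2w$ are $w''$ and $-p/\rho$. ∎

**The potential.** Let $B=\max_sV(\Gamma(s))+3$ and $\varphi(s)=\Theta(K\operatorname{dist}(s,J))$. Here $\Theta$ is smooth and nondecreasing, vanishes on $(-\infty,0]$, and equals $B+1$ on $[B+3,\infty)$. It is convex where $\Theta\le B$ and has slope $1$ where $\frac12\le\Theta\le B$.

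For an ordered $a$-tuple $F$ of main-element atoms, let $\rho_F=\operatorname{dist}(x_F,\Sigma)$. Call $F$ *active* if $\rho_F<r_0$. The nearest point of $\Sigma$ then determines a rigid motion $A$ and a parameter $s=s_F$. Put $y=A^{-1}x$ and $z=y_F-\Gamma_{1:a}(s)$, so that $|z|=\rho_F$. Define
$$g_F=\varphi(s)-V(\Gamma(s))-\langle\nabla_{1:a}V(\Gamma(s)),z\rangle+\sum_{j\notin F}u_j,$$
$$u_j=Kr_0^2+\sum_{l>a,\ l\text{ like }j}\chi\Big(\frac{|\xi_{jl}|}{r_0}\Big)\Big(K|\xi_{jl}|^2-\langle\nabla_lV(\Gamma(s)),\xi_{jl}\rangle-Kr_0^2\Big),$$
where $\xi_{jl}=y_j-\Gamma_l(s)$. Thus atom $j$ sees a well at each site $\Gamma_l(s)$, $l>a$, of its own element.

To keep two atoms out of one well, put $\kappa=K^{-1/2}$ and
$$R=\sum_{\text{like pairs}}\chi(r_{ij}/r_0)\Big(\frac{\beta^4}{|x_i-x_j|_\kappa}-\beta|x_i-x_j|_\kappa\Big).$$
For $r_{ij}\le r_0/2$, the Laplacian of a summand in either atom is at most
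$$-\frac{3\beta^4\kappa^2}{|x_i-x_j|_\kappa^5}-\frac{2\beta}{|x_i-x_j|_\kappa}.\tag{3}$$
For $r_{ij}\ge r_0/2$, the summand has $C^2$ norm $O(\beta)$. Finally, set
$$U=V+R+\sum_Fw(\rho_F)\,g_F.$$
Each $u_j$ involves only $F$ and one further atom, so $U$ is a smooth $k$-body potential.

**Coordinates near a complete match.** Suppose that $F$ is active and $g_F<1$. Let $d_j$ be the distance from $y_j$ to the nearest site available to it, truncated at $r_0$. With constants independent of $K$,
$$u_j\ge Kd_j^2-O(d_j)\ge\tfrac12Kd_j^2-O(1/K).$$
Hence $\varphi(s)<B$, the parameter $s$ is within $O(1/K)$ of $J$, and every $d_j$ is $O(\kappa)$.

In this situation, *no other tuple is active*. The first three atoms of an active tuple $F'$ lie near three distinct sites whose side vector is close to the curve $q(\Gamma)$. By Lemma 3(c), these are sites $1,2,3$, so $F'$ starts like $F$. If $a=4$, Lemma 3(b) shows that $F'$ has nearly the same parameter and frame as $F$. Its fourth atom is then near site $4$, so $F'=F$.

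Suppose also that no two atoms share a site. Then $R=0$ nearby, and we can label the atoms by their sites. Write $z\in\mathbb R^c$ in an orthonormal normal frame of $\Sigma$, and let $\xi$ collect the displacements of atoms $a+1,\dots,N$. With $\mathbf n=(z,\xi)$, the pair $(s,\mathbf n)$ is a chart modulo $\mathcal G$. The chart and its inverse have derivatives $O(1)$. In it,
$$U=V+w(|z|)g,\qquad g=\varphi(s)-V(s,0)-\langle\nabla_{\mathbf n}V(s,0),\mathbf n\rangle+K|\xi|^2.\tag{4}$$
The linear term has absolute value at most $1/10$. It follows that
$$g\ge-1\quad\Longrightarrow\quad|\nabla_{(s,\xi)}g|\ge1.\tag{5}$$
Indeed, if $\varphi\ge\frac12$ then $|\varphi'|=K$. Otherwise $V\ge2$ forces $K|\xi|^2\ge0.4$, and then $|2K\xi|\ge\sqrt K$. The other terms in the gradient are bounded independently of $K$.

Let $I=\{\varphi\le\frac34\}$, and define the invariant tubes
$$\mathcal N=\{s\in I,\ |z|\le\varepsilon_*,\ |\xi|\le1/K\},\qquad\mathcal N'=\{\varphi\le\tfrac12,\ |z|\le\varepsilon_*/2,\ |\xi|\le1/(2K)\}.$$

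**Proposition 2 (Stable points lie in the valley).** *Every $\varepsilon$-stable point of $U$ lies in $\mathcal N'$. On $\mathcal N$,*
$$U(s,0)=\varphi(s),\qquad\nabla_{\mathbf n}U(s,0)=0,\qquad\nabla_{\mathbf n}^2U\succeq1.\tag{6}$$

*Proof.* The two identities follow from (4). On $\mathcal N$ we have $g\le-1$. By Lemma 4(d), the $zz$ block of the Hessian is at least $D_0/(4\varepsilon)-O(1)$. The $\xi\xi$ block is at least $K$, and the mixed block is $O(1)$. This proves (6). Now let $x$ be centered and $\varepsilon$-stable.

**Step 1: boundedness.** Join two atoms if their distance is below a threshold $O(1)$ that exceeds the diameter of every $\Gamma(s)$ by $1$. Move each connected cluster rigidly, with velocity equal to its centroid. The derivative of $U-V$ along this motion is zero. The velocity differs from $x$ by $O(1)$, so (1) and Lemma 2(a) give $T\lesssim1$. This bound is independent of $\beta$, $K$ and $\sigma$.

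**Step 2: incomplete matches.** Suppose that every active $F$ has $g_F\ge1$. If $\rho_F\ge\sigma^4$, Lemma 4(a) shows that $w(\rho_F)g_F$ has gradient $O(\sigma)$ and Hessian $\preceq O(\sigma)$. If $\rho_F\le\sigma^4$, Lemma 4(b) gives
$$\Delta\big(w(\rho_F)g_F\big)\le-\frac{\max(p,\sigma)}{8\sigma^2}+O(1+p)\le-\frac1{10\sigma}.$$
Every other term of $U$ has Laplacian at most $O(1)$. So a single tuple of the second kind contradicts stability, however the ridges overlap. By (S), $x$ is therefore $O(\sigma)$-stable for $V+R$.

Taking the trace and using (3) gives $|x_i-x_j|_\kappa\gtrsim\beta$ for all like pairs, with constants independent of $\beta$ and $K$. Hence $|\nabla R|\lesssim\beta$ and $\nabla^2R\preceq O(\beta)$. By Lemma 2(b), $d(x,b)\lesssim\beta$. There $R$ vanishes, so in fact $d(x,b)\lesssim\sigma$. But then some active tuple has $g_F\le-2+O(\sigma)$, a contradiction.

Thus some active $F$ has $g_F<1$, and it is the only active tuple.

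**Step 3: shared sites.** Suppose that two atoms share a site, so that they are $O(\kappa)$ apart. Take the Laplacian in the atoms outside $F$, on which $\rho_F$ does not depend. By (3), it is at most $O(K)-P^{-C}\beta^4K^{3/2}$, with constants independent of $K$. For large $K$ this contradicts stability. We may therefore use the chart (4), in which $x$ is $O(\varepsilon)$-stable.

**Step 4: the walls.** Suppose that $\rho=|z|\ge\sqrt\varepsilon$. We claim that
$$w\lesssim\sigma,\qquad|g|p\lesssim\sigma.\tag{7}$$
For $p<2\sigma$ this follows from Lemma 4(c), so let $p\ge2\sigma$. Then $\rho<\sigma^4$.

Since $c\ge2$, there is a direction in $\mathbb R^c$ orthogonal to $z$. The second derivative of $U$ in this direction is $-gp/\rho+O(1)$. Stability and Lemma 4(c) give the one-sided bounds
$$gp/\rho\le O(1),\qquad gw''\le O(1).\tag{8}$$
On the plane spanned by $z/|z|$ and a unit vector $v$ in the variables $(s,\xi)$, the Hessian is
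$$\begin{pmatrix}gw''+O(1+p)&-p\,\partial_vg+O(1)\\-p\,\partial_vg+O(1)&O(1)\end{pmatrix}.$$
This matrix plus the identity is positive semidefinite. If $g\ge-1$, choose $v$ with $|\partial_vg|\ge1$, using (5). The determinant and (8) then give $p\lesssim1$. If $g<-1$, the radial derivative $-gp+O(1)$ of $U$ gives $p\lesssim1$ directly.

Lemma 4(c) now gives $w\lesssim\sigma$. If $g\ge0$, then (8) gives $gp\lesssim\sigma^4$. If $g<0$, the upper left entry gives $|g|w''\lesssim1$, and again $|g|p\lesssim\sigma^4$. This proves (7).

By (7), $|\nabla V(x)|\lesssim\sigma$, so Lemma 3(d) gives $d(x,b)\lesssim\sigma$. Since the active tuple is unique, $\nu=(s-s_0,z,\xi)$ has norm $O(\sigma)$. At $\nu=0$ we have $g\le-2$ and $\nabla g=0$, because $b$ is critical for $V$. Therefore
$$\langle\nabla U,\nu\rangle=\langle\nabla V,\nu\rangle+|g|p\rho+w\langle\nabla g,\nu\rangle\ge\big(P^{-C}-O(\sigma)\big)|\nu|^2.$$
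Hence $|\nabla U|\gtrsim|\nu|\ge\sqrt\varepsilon$, which contradicts stability.

**Step 5: the floor.** We are left with $\rho<\sqrt\varepsilon$, where $1-w\le\sigma$. By (4), $V+g$ is the sum of $\varphi+K|\xi|^2$ and the remainder of the first-order Taylor expansion of $V$ in $\mathbf n$. The $\xi$-derivative of $U$ therefore gives $|\xi|\lesssim\sigma$. The $s$-derivative gives $|\varphi'|<K$, so $\varphi<\frac12$ and $g\le-1$. The $z$-derivative then gives $p\lesssim\sigma$, and Lemma 4(d) yields $\rho\le\varepsilon_*/2$. Thus $x\in\mathcal N'$. ∎

### A.5 Proof of Theorem 1

Modulo $\mathcal G$, Lebesgue measure on $\mathcal N$ is a constant multiple of $\mathcal J(s,z)\,ds\,d\mathbf n$. The atoms outside $F$ enter the chart through isometries, so $\mathcal J$ is a Jacobian in only $3a$ variables. In particular $1\lesssim\mathcal J\lesssim1$. Put
$$\vartheta(s)=\mathcal J(s,0)\,\big(V(s,0)-\varphi(s)\big)^{-c/2}.$$

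Choose a small $\ell$, and put $\ell_m=\ell\pi_m/\vartheta(s_m)$ and $\Lambda=2\log(1/\ell)$. Take a smooth function $\psi$ on the parameter circle, with first three derivatives $O(1)$, such that:

- for $1\le m\le M$, $\psi(s)=(s-s_m)^2/(2\ell_m^2)$ on the interval where this is at most $\Lambda$;
- $\Lambda\le\psi\le\Lambda+1$ outside these intervals;
- its only other critical points in $I$ are one nondegenerate maximum between each two consecutive wells.

The potential of the theorem is
$$E=\frac U\tau+\sum_Fw(\rho_F)\,\psi(s_F).$$
We write $O_*$ for bounds that may depend on every parameter except $\tau$, and take $\tau$ small relative to these bounds. If $k=5$, all earlier parameters are polynomial, and $\tau$ can be taken inverse polynomial. This proves part 4.

**Local minima.** The first three derivatives of $\tau E-U$ are $O_*(\tau)$. By Proposition 2, all $(\varepsilon/2)$-stable points of $\tau E$ lie in $\mathcal N'$. So every critical point outside $\mathcal N'$ has a negative Hessian eigenvalue.

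On $\mathcal N$, the function $E$ is strongly convex in $\mathbf n$, with minimum $\varphi(s)/\tau+\psi(s)$ at $\mathbf n=0$. The function $\varphi$ vanishes on $[s_1,s_M]$, and elsewhere in $I$ we have $\varphi'\psi'\ge0$. Hence the critical points in $\mathcal N$ are nondegenerate minima at the data, with $E=0$, and saddles between them. Finally, $E$ grows quartically on centered configurations. It therefore attains its infimum, and $E\ge0$. This proves part 1.

**Localization.** Let $\gamma=\varepsilon/2$. There is a radius $r$, with $1/r=O_*(1)$, that has the following property. If $x$ is not $\gamma$-stable for $\tau E$, then some unit vector $v$ satisfies
$$\partial_vE\ge\gamma/(2\tau)\ \text{ on }B(x,r)\qquad\text{or}\qquad\partial_v^2E\le-\gamma/(2\tau)\ \text{ on }B(x,r).$$
For $|x|=O_*(1)$ this follows from the derivative bounds. For larger $x$ it follows from (1).

Let $f$ be supported in such a ball. Integration by parts gives
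$$\int f^2\,\partial_vE\,d\mu=2\int f\,\partial_vf\,d\mu,\qquad\int(\partial_vf)^2d\mu=\int(\partial_vf-f\partial_vE)^2d\mu-\int f^2\,\partial_v^2E\,d\mu.$$
Use the first identity with Cauchy–Schwarz in the first case, and the second identity in the second case. For $\tau\le\gamma/8$, both give $\int|\nabla f|^2d\mu\ge\frac\gamma{2\tau}\int f^2d\mu$.

Now let $f$ vanish within distance $r$ of $\mathcal N'$. Take $\theta$ supported in $B(0,r)$ with $\int\theta^2=1$ and $\int|\nabla\theta|^2\le CN^2/r^2$. Apply the last bound to $\theta(\cdot-x)f$ and integrate over $x$. The cross term vanishes, and we obtain
$$\int f^2\,d\mu\le O_*(\tau)\int|\nabla f|^2\,d\mu.\tag{9}$$
Shrinking $r$ if necessary, fix an invariant cutoff $\chi_{\mathcal N}$ supported in $\mathcal N$. We take it equal to $1$ within distance $r$ of $\mathcal N'$, with gradient $O_*(1)$. Applying (9) to $1-\chi_{\mathcal N}$ gives $\mu(\mathcal N^c)=O_*(\tau)$.

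**Weights.** By (4) and Lemma 4(d),
$$\nabla_{\mathbf n}^2U(s,0)=\operatorname{diag}\Big(\big(V(s,0)-\varphi(s)\big)\tfrac{D_0}{\varepsilon}\mathrm{Id}_c,\ 2K\,\mathrm{Id}\Big)+\nabla_{\mathbf n}^2V(s,0).$$
The last matrix is bounded independently of $K$. Laplace's method applies by (6) and gives
$$\int\mathcal Je^{-E}\,d\mathbf n=Z\,\vartheta(s)\,e^{-\varphi(s)/\tau-\psi(s)}\big(1+O(1/K)+O_*(\sqrt\tau)\big),\tag{10}$$
where $Z$ does not depend on $s$ and the constant in $O(1/K)$ does not depend on $K$.

The integral of $\vartheta e^{-\psi}$ over the $m$-th well is $\sqrt{2\pi}\,\ell\pi_m(1+O(\ell))$. Over the rest of $I$ it is $O(\ell^2)$. Each well corresponds to configurations within $\delta/4$ of its data point. Taking $1/K$, $\ell$ and $\tau$ small enough gives the bound in part 2. The sets in part 2 are disjoint by Assumption 1, since side vectors are $\sqrt3$-Lipschitz.

**Mixing along the valley.** We use three standard facts.

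- A density $e^{-W}$ on a convex set with $\nabla^2W\succeq1/\tau$ has Poincaré constant at most $\tau$ [23].
- Multiplying a density by a factor in $[1/L,L]$ changes its Poincaré constant by a factor at most $L^2$ [23].
- A log-concave density on an interval of length $L$ has Poincaré constant at most $CL^2$ [24].

The factor $\mathcal Je^{-w\psi}$ lies in $[P^{-C},P^C]$. To bound the Poincaré constant of $\mu$ on $\mathcal N$, it therefore suffices to treat the measure proportional to $e^{-U/\tau}ds\,d\mathbf n$. For this measure, (6) gives
$$\operatorname{Var}(f\mid s)\le\tau\,\mathbb E\big[|\nabla_{\mathbf n}f|^2\mid s\big],\qquad\mathbb E\big[|\mathbf n|^2\mid s\big]\le3N\tau.\tag{11}$$
As in (10), the marginal density of $s$ is within a polynomial factor of the log-concave density proportional to $e^{-\varphi/\tau}$ on $I$. Its Poincaré constant is therefore $O(1)$.

For $\bar f(s)=\mathbb E[f\mid s]$ we have
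$$\bar f'=\mathbb E[\partial_sf\mid s]-\tau^{-1}\operatorname{Cov}(f,\partial_sU\mid s).$$
Since $\nabla_{\mathbf n}\partial_sU$ vanishes at $\mathbf n=0$, the bounds (11) give $\operatorname{Var}(\partial_sU\mid s)=O_*(\tau^2)$. Hence
$$\bar f'^2\le(2+O_*(\tau))\,\mathbb E\big[|\nabla_{(s,\mathbf n)}f|^2\mid s\big].$$
The law of total variance now bounds the Poincaré constant on $\mathcal N$ by $O(1)$. The nonpolynomial parameters enter only through terms that vanish with $\tau$, so this bound is polynomial for $k=4$ as well.

**Global mixing.** Let $f$ be invariant, with mean zero on $\mathcal N$. Applying (9) to $(1-\chi_{\mathcal N})f$ gives
$$\int f^2d\mu\le2\int_{\mathcal N}f^2d\mu+O_*(\tau)\Big(\int|\nabla f|^2d\mu+\int_{\mathcal N}f^2d\mu\Big)\lesssim\int|\nabla f|^2d\mu.$$
This proves part 3. ∎

### A.6 Proofs of the remaining statements

*Proof of Corollary 1.* Perturb each coordinate independently and uniformly by at most $\delta/(3N)$. Consider the distances between atoms, the slacks in the triangle inequalities, and the distances between side vectors of different ordered triples. Each involves at most six atoms and vanishes only on a null set. By Lemma 1, some perturbation makes all of them at least $P^{-C}$. In each structure, choose any main-element triangle and label it by increasing sides. ∎

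*Proof of Proposition 1.* Any three points are fixed by a reflection. So a function of at most three atoms that is invariant under proper rigid motions is also invariant under reflections. If a chiral $x^m$ is a local minimum of a three-body potential, its mirror image is therefore one too. The mirror image is not in the orbit of $x^m$. It is not in the orbit of another data point either, because it contains the side vector $q(x^m)$.

For four identical atoms, a pair potential has the form $\text{const}+\sum_{i<j}\phi(r_{ij})$. The six distances are local coordinates at a nonplanar configuration. If $x^m$ is a local minimum, then $r_{12}(x^m)$ is a local minimum of $\phi$. The regular tetrahedron with this side is then a local minimum. It has no scalene face, so it is neither a data point nor the mirror image of one. ∎

*Proof of Corollary 2.* By construction, $E\ge|x|^2-O(1)$ and $\langle\nabla E,x\rangle\ge-O(1)$ on centered configurations. Together with part 4 of Theorem 1, this shows that the initial density relative to $\mu$ is at most $e^{P^C}$. That density is invariant, and the diffusion $dX_t=-\nabla E\,dt+\sqrt2\,dB_t$ preserves invariance. By part 3, the $\chi^2$-divergence decays at rate $P^{-C}$. So at some time $t_1\le P^C$, the law of $X_{t_1}$ is within $\delta/3$ of $\mu$ in total variation.

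The process $|X_t|^2-P^Ct$ is a supermartingale. Hence, with probability at least $1-\delta/3$, the diffusion stays in a ball of polynomial radius until time $t_1$. On that ball, the drift and its Lipschitz constant are $O(1)$.

Stop both the diffusion and the interpolated Euler scheme on leaving the ball. By Girsanov's theorem, the relative entropy of the first with respect to the second is
$$\frac14\,\mathbb E\int_0^{t_1\wedge\text{exit}}\big|\nabla E(X_t)-\nabla E(X_{h\lfloor t/h\rfloor})\big|^2dt\lesssim h.$$
Choose $h$ inverse polynomial, with $t_1/h$ an integer. For small enough $h$, Pinsker's inequality bounds this last contribution to the total variation by $\delta/3$. ∎
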